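# A short proof of the stability of the optimal value and the optimal set in optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh, Goberna and López proved a stability theorem for optimization problems in a Banach space with lower semicontinuous data, arbitrarily many inequality constraints and a closed constraint set. If the nominal objective is also upper semicontinuous, the feasible set mapping is lower semicontinuous, and the sublevel sets are uniformly compact-bounded around the finite optimal value, then the optimal value is continuous and the optimal set mapping is upper semicontinuous. This note derives both conclusions from one inclusion, obtained by bounding a single residual function away from zero on a compact set. The proof uses no sequences, no closedness properties of set-valued mappings and no solvability of the perturbed problems. It is valid for any family of admissible perturbations. The same residual verifies the compactness hypothesis for convex perturbations of convex problems in $\mathbb R^n$ with finite value and nonempty compact optimal set. In a nonzero space, that hypothesis never holds if all perturbations are allowed.

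## 1. Introduction

Let $X$ be a Banach space and $T$ any index set, possibly empty. This note concerns the problem

$$
\text{(P)}\qquad \inf f(x)\quad\text{s.t.}\quad f_t(x)\le 0\ \ (t\in T),\qquad x\in C,
$$

where $C\subset X$ is closed and $f,f_t:X\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous (lsc). As in Dinh, Goberna and López [4], (P) is identified with the parameter $\pi=(f,\sigma)$, where $\sigma=\{f_t,\,t\in T;\,C\}$. The space of all such parameters is denoted by $\Pi$. The feasible set, optimal value, optimal set and sublevel sets are

$$
\begin{aligned}
\mathcal F(\sigma)&=\{x\in C: f_t(x)\le0\ \ \forall t\in T\}, &
\vartheta(\pi)&=\inf\{f(x):x\in\mathcal F(\sigma)\},\\
\mathcal F^{opt}(\pi)&=\{x\in\mathcal F(\sigma):f(x)=\vartheta(\pi)\}, &
\mathcal L(\pi,\lambda)&=\{x\in\mathcal F(\sigma):f(x)\le\lambda\}.
\end{aligned}
$$

The study of $\vartheta$ and $\mathcal F^{opt}$ in [4] culminates in its Theorem 8, which we regard as the main theorem of that paper. It assumes that $f$ is upper semicontinuous (usc), $\mathcal F$ is lsc at $\sigma$, and $\mathcal L$ is uniformly compact-bounded at $(\pi,\vartheta(\pi))\in\Pi\times\mathbb R$. It concludes that $\vartheta$ is continuous and $\mathcal F^{opt}$ is usc at $\pi$.

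Our objective is to prove this directly from the definitions. A nearly optimal point of a nearby problem almost satisfies the inequalities that define $\mathcal F^{opt}(\pi)$. Within a compact set, this forces it into any prescribed neighborhood of $\mathcal F^{opt}(\pi)$. A suitable choice of that neighborhood controls the optimal value and the optimal set together.

The theorem is proved relative to an arbitrary subspace $\Pi_\diamond\subset\Pi$ of admissible problems. The statement in [4] is the case $\Pi_\diamond=\Pi$. Example 1 shows that this case is vacuous when $X\ne\{0\}$, so the relative version is the one needed in applications. The proof makes no use of that example.

### 1.1. Antecedents

The result descends from Berge's maximum theorem [1]; see also Hogan [8]. Table 1 compares the proof given here with the closest ones.

| Ref. | Setting | Required beforehand | Route to the conclusions |
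|---|---|---|---|
| [2, Prop. 4.4] | abstract, with finite and jointly continuous objective | closedness of the feasible set mapping | $\vartheta$ lsc, $\vartheta$ usc, then $\mathcal F^{opt}$ usc |
| [4, Thm. 8] | (P) | closedness of $\mathcal F$, $\mathcal L$ and $\mathcal F^{opt}$; solvability of perturbed problems | the same three steps, using twice a closed-graph criterion for upper semicontinuity |
| [6, Thms. 3–7] | abstract, with extended-valued objective | joint semicontinuity; feasible accumulation points for nets with values bounded above | the same three steps, with nets |
| Theorem 1 | (P) | one term of the series defining the metric | the inclusion (4.3) |

*Table 1*

Sequential versions in finite dimensions are studied in [3]. The shortest earlier route we know is the usual sequential argument specialized to (P). It approximates nominal feasible points by perturbed ones and extracts convergent subsequences of almost optimal points. It then passes to the limit in the objectives, the constraints and the sets, and obtains the upper semicontinuity of $\mathcal F^{opt}$ by contradiction. In the proof below, the extraction, the passages to the limit and the contradiction are replaced by one lower bound for a function of the nominal data alone. This saving comes from the uniform closeness of the data in (P), and no simplification of the abstract theorems of [2, 6] is claimed.

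The ingredients are classical:

- The residual (4.1) is a form of the improvement function used in methods of centers [10]. Its sublevel sets are sets of approximate solutions of the kind used in Levitin–Polyak well-posedness [9]. The relation between well-posedness and stability is studied in [11].
- Comparison with relaxed right-hand sides goes back to Evans and Gould [5], whose results were extended to functional perturbations by Greenberg and Pierskalla [7].
- A gap outside a neighborhood of the optimizers, combined with uniform convergence, is the standard way of proving consistency of M-estimators [12, Theorem 5.7].
- The nonemptiness in (4.3) is Berge's argument, also used in [4, Theorem 3(i)].

The contribution here is to combine them into a single step that proves the whole theorem.

### 1.2. Organization

§2 fixes the stability notions and §3 describes the metric. §4 proves the main theorem. §5 examines its compactness hypothesis. No result from the references is used in the proofs.

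## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball of $X$ and $d_C(x)=\inf_{c\in C}\|x-c\|$, with $\inf\emptyset=+\infty$. Let $\mathcal S:Y\rightrightarrows X$ be defined on a metric space $Y$. At a point $y\in Y$, the mapping $\mathcal S$ is

- *lsc* if each open set that meets $\mathcal S(y)$ also meets $\mathcal S(y')$ for all $y'$ near $y$;
- *usc* if each open set that contains $\mathcal S(y)$ also contains $\mathcal S(y')$ for all $y'$ near $y$;
- *closed* if $y_n\to y$, $x_n\to x$ and $x_n\in\mathcal S(y_n)$ imply $x\in\mathcal S(y)$;
- *uniformly compact-bounded* if one compact set contains $\mathcal S(y')$ for all $y'$ near $y$.

Two elementary facts will be used. A supremum of lsc functions is lsc. An lsc function $h$ that is positive on a compact set is bounded away from zero there, because the increasing open sets $\{h>1/n\}$ cover that set.

## 3. The parameter space

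We call the lsc functions $f$, $f_t$ $(t\in T)$ and $d_C$ the *data* of $\pi$. The data of $\pi'=(f',\sigma')$ are written $f'$, $f'_t$ and $d_{C'}$. The metric of [4] is

$$
\mathbf d(\pi,\pi')=\sup\{d(f,f'),\ d(d_C,d_{C'}),\ d(f_t,f'_t)\ (t\in T)\},
$$

where

$$
d(h,h')=\sum_{k=1}^\infty2^{-k}\min\Big\{1,\ \sup_{\|x\|\le k}|h(x)-h'(x)|\Big\}
$$

and $(+\infty)-(+\infty)=0$. With this convention, $|h-h'|\le\delta$ means that $h\le h'+\delta$ and $h'\le h+\delta$, also where the values are infinite.

From now on, $\Pi_\diamond$ is any subset of $\Pi$ containing the nominal problem $\pi$. Neighborhoods of $\pi$ and the notions of §2 are taken relative to $\Pi_\diamond$, or to $\Pi_\diamond\times\mathbb R$ in the case of $\mathcal L$. In particular, "$\mathcal F$ is lsc at $\sigma$" means that $\pi'\mapsto\mathcal F(\sigma')$, defined on $\Pi_\diamond$, is lsc at $\pi$.

**Lemma 1.** *Let $B\subset X$ be bounded and $\delta>0$. For all $\pi'$ near $\pi$, corresponding data of $\pi$ and $\pi'$ differ by at most $\delta$ on $B$.*

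*Proof.* We may assume $\delta\le1$. Take $k\in\mathbb N$ with $B\subset k\mathbb B$. If $\mathbf d(\pi,\pi')<2^{-k}\delta$, the $k$-th term of the series gives $\sup_{k\mathbb B}|h-h'|<\delta$ for every pair $h,h'$ of corresponding data. ∎

## 4. Stability of the optimal value and the optimal set

**Theorem 1.** *Let $\pi=(f,\sigma)\in\Pi_\diamond$. Assume that $f$ is usc, that $\mathcal F$ is lsc at $\sigma$, and that $\mathcal L$ is uniformly compact-bounded at $(\pi,\vartheta(\pi))\in\Pi_\diamond\times\mathbb R$. Then, at $\pi$, the function $\vartheta$ is continuous and the mapping $\mathcal F^{opt}$ is usc.*

*Proof.* Put $v=\vartheta(\pi)$, and let $K$ be a compact set containing $\mathcal L(\pi',\lambda)$ for all $(\pi',\lambda)$ near $(\pi,v)$. The residual

$$
r(x):=\sup\{f(x)-v,\ d_C(x),\ f_t(x)\ (t\in T)\}\tag{4.1}
$$

is lsc and nonnegative, and it vanishes exactly on $\mathcal F^{opt}(\pi)$.

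Fix $\varepsilon>0$ and an open set $W\supset\mathcal F^{opt}(\pi)$. The open set $U:=W\cap\{f>v-\varepsilon\}$ contains all the zeros of $r$, so $r$ is bounded away from zero on the compact set $K\setminus U$. Choose $\delta\in\,]0,\varepsilon[$ so small that

$$
K\cap\{r\le3\delta\}\subset U\tag{4.2}
$$

and that $L':=\mathcal L(\pi',v+2\delta)\subset K$ for all $\pi'$ near $\pi$.

Let $B$ be an open ball containing $K$ and some point of $\mathcal F(\sigma)$ at which $f<v+\delta$. Since $f$ is usc and $\mathcal F$ is lsc at $\sigma$, the set $\mathcal F(\sigma')$ meets the open set $B\cap\{f<v+\delta\}$ for all $\pi'$ near $\pi$. By Lemma 1, we may also assume that the data differ by at most $\delta$ on $B$.

A point of this intersection has $f'<v+2\delta$, so it belongs to $L'$. Moreover, every point of $L'\subset K\subset B$ satisfies $f\le v+3\delta$, $d_C\le\delta$ and $f_t\le\delta$ for all $t$, hence $r\le3\delta$. By (4.2),

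$$
\emptyset\ne L'\subset W\cap\{f>v-\varepsilon\}.\tag{4.3}
$$

Minimizing $f'$ over $\mathcal F(\sigma')$ or over its nonempty sublevel set $L'$ gives the same infimum and the same minimizers. On $L'$ we have $v-2\varepsilon<f-\delta\le f'<v+2\varepsilon$. Therefore

$$
\mathcal F^{opt}(\pi')\subset W\quad\text{and}\quad|\vartheta(\pi')-v|\le2\varepsilon
$$

for all $\pi'$ near $\pi$. ∎

The intermediate Theorems 3(i), 5 and 7 of [4] were not needed. They can be recovered, each under its own hypotheses.

**Corollary 1.** *Let $\pi=(f,\sigma)\in\Pi_\diamond$.*

*(i) If $\mathcal L$ is uniformly compact-bounded at $(\pi,\vartheta(\pi))\in\Pi_\diamond\times\mathbb R$, then $\vartheta$ is lsc at $\pi$.*

*(ii) If $f$ is usc and $\mathcal F$ is lsc at $\sigma$, then $\vartheta$ is usc at $\pi$ and $\mathcal F^{opt}$ is closed at $\pi$.*

*Proof.* (i) The inclusion in (4.3) used only the hypothesis on $\mathcal L$. It gives $f'>v-2\varepsilon$ on $L'$, while $f'>v+2\delta$ on the rest of $\mathcal F(\sigma')$.

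(ii) The proof that $L'\neq\emptyset$ does not need $K$, and it works for every real $v\ge\vartheta(\pi)$ and every $\delta>0$. It gives $\vartheta(\pi')\le v+2\delta$ near $\pi$, so $\vartheta$ is usc at $\pi$. (If $\vartheta(\pi)=+\infty$, this is automatic.)

Now let $\pi_n\to\pi$, $x_n\in\mathcal F^{opt}(\pi_n)$ and $x_n\to x$. For corresponding data $h$ and $h^n$, lower semicontinuity and Lemma 1 give $h(x)\le\liminf_n h^n(x_n)$. Hence $x\in\mathcal F(\sigma)$ and $f(x)\le\liminf_n\vartheta(\pi_n)\le\vartheta(\pi)$. ∎

**Remark 1.** Compactness of $K$ served only to make $K$ bounded and to obtain (4.2). Theorem 1 therefore holds, with the same proof, when $K$ is merely bounded and $\inf_{K\setminus U}r>0$ for every open $U\supset\mathcal F^{opt}(\pi)$. The latter is a well-posedness condition of Levitin–Polyak type on the nominal problem.

## 5. Uniform compact-boundedness of the sublevel set mapping

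A problem is called *convex* if its objective, constraint functions and constraint set are convex. The residual (4.1), with the standard argument that a convex set cannot cross a sphere without meeting it, proves [4, Theorem 6] for convex perturbations.

**Theorem 2.** *Let $X=\mathbb R^n$ and let all the problems in $\Pi_\diamond$ be convex. Suppose that $\pi\in\Pi_\diamond$ has finite optimal value and a nonempty compact optimal set. Then $\mathcal L$ is uniformly compact-bounded at $(\pi,\vartheta(\pi))$.*

*Proof.* Put $v=\vartheta(\pi)$ and choose $k$ with $\mathcal F^{opt}(\pi)\subset\operatorname{int}k\mathbb B$. The residual $r$ is positive on the compact sphere $\|x\|=k$, so $r>2\delta$ there for some $\delta>0$. For $\pi'$ near $\pi$, the data differ by at most $\delta$ on $k\mathbb B$. The convex set

$$
D:=\{x: f'(x)\le v+\delta,\ \ d_{C'}(x)\le\delta,\ \ f'_t(x)\le\delta\ \ \forall t\in T\}
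$$

then contains $\mathcal F^{opt}(\pi)$, and $r\le2\delta$ on $D\cap k\mathbb B$. Thus $D$ meets the open ball and misses the sphere, so $D\subset k\mathbb B$. Finally, $\mathcal L(\pi',\lambda)\subset D$ whenever $\lambda\le v+\delta$. ∎

**Corollary 2.** *Under the assumptions of Theorem 2, $\vartheta$ is lsc at $\pi$. If, in addition, $f$ is usc and $\mathcal F$ is lsc at $\sigma$, then $\vartheta$ is continuous and $\mathcal F^{opt}$ is usc at $\pi$.*

*Proof.* Combine Theorem 2 with Corollary 1(i) and Theorem 1. ∎

The following example explains why subspaces of $\Pi$ have to be considered.

**Example 1.** Let $X\ne\{0\}$ and $\Pi_\diamond=\Pi$, and let $\pi$ be any problem with finite optimal value $v$. For $z\in X$, define $\pi^z$ by replacing $C$ with $C\cup\{z\}$ and changing the functions only at $z$:

$$
f^z(z):=\min\{f(z),v-1\},\qquad f_t^z(z):=\min\{f_t(z),0\}\quad(t\in T).
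$$

Lowering an lsc function at one point leaves it lsc, so $\pi^z\in\Pi$.

Fix $c\in C$ and $k\in\mathbb N$. If $\|z\|>2k+\|c\|$, every point of $k\mathbb B$ is closer to $c$ than to $z$. The data of $\pi$ and $\pi^z$ then agree on $k\mathbb B$, so $\mathbf d(\pi,\pi^z)\le2^{-k}$. Hence $\pi^z\to\pi$ as $\|z\|\to\infty$, whereas

$$
z\in\mathcal L(\pi^z,v)\qquad\text{and}\qquad\vartheta(\pi^z)\le v-1.
$$

Relative to the whole of $\Pi$, therefore, $\mathcal L$ is not uniformly compact-bounded at $(\pi,v)$ and $\vartheta$ is not lsc at $\pi$. This happens even for $X=C=\mathbb R$, $T=\emptyset$ and $f(x)=x^2$. Accordingly, Theorem 6 and Corollaries 4 and 5 of [4] should be read relative to convex perturbations, which are the ones considered in the proof of Theorem 6 there.
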